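# THE MINIMAL DEGREE OF A CONTRAST FOR INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

Many methods for independent component analysis (ICA) minimize an average of a fixed kernel over $k$-tuples of observations. We determine how large $k$ must be if the true mixing matrix is to be the unique population minimizer for all non-Gaussian source densities with finite moments and unknown means and variances. The kernel may be any measurable function of polynomial growth, but it contains no fitted nuisance parameters. For square mixtures the answer is four, and it is six under Gaussian noise of unknown covariance. For $N$ sources and two noise-free sensors it is $2N$. We give the exact value for generic mixing matrices of every size with at least as many sources as sensors. An explicit contrast attains it and, under a moment condition, gives a $\sqrt n$-consistent estimate. In the square noise-free model, whitening lowers the minimal degree to three, and whitening with centering lowers it to two. The main lower bound rests on an algebraic fact: a nonconstant nonnegative polynomial of fixed weight in the cumulants of order greater than $r$ has degree at least $2r+2$ in the moments.

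*AMS subject classifications.* Primary 62H25; secondary 62G05, 62E10.

*Key words and phrases.* Independent component analysis, contrast function, U-statistic, cumulants, overcomplete mixtures, prewhitening.

## 1. Introduction.

In independent component analysis (ICA), one observes i.i.d. copies $X^1,\dots,X^n$ of

$$X=AS+\xi, \tag{1.1}$$

where $A$ is an unknown $m\times N$ *mixing matrix* and the sources $S_1,\dots,S_N$ are independent with unknown laws. The classical model has $N=m$ and $\xi=0$ [5]. We also allow $N>m$ and Gaussian noise $\xi$. When the sources are non-Gaussian, the columns of $A$ are identifiable up to order and scale [15].

Chen and Bickel [3] construct an efficient estimate in the classical model by solving the efficient score equation near a consistent starting point. They explain why that point needs separate attention. The global optimizer of a fixed objective, such as a quasi-likelihood, is inconsistent for some source distributions; see also [9]. Yet their own starting point is the global optimizer of a fixed objective, the characteristic function criterion of [8, 2], and it is consistent whenever the model is identifiable. The two objectives differ in *degree*. A quasi-likelihood averages over single observations, whereas the characteristic function criterion averages over $2m$-tuples. This suggests a question: how many observations must an objective compare at once in order to be correct for all sources?

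Earlier work supplies upper bounds. In the classical model, criteria built from the Hilbert–Schmidt independence criterion [12] or from distance covariance [17] have degree four. Other universally consistent criteria, such as the log-concave profile likelihood [18] and the Wasserstein contrast [14], are not averages of a fixed kernel. Derivatives of the log characteristic function are used in [21] and, for $N>m$, in [6, 11]. Lower bounds on the number of observations in a loss function are studied in [1] for other functionals, such as norms of a distribution on a finite set. For ICA we know of no lower bound beyond the failure of degree one.

We show that the minimal degree is $2s$, where $s$ is the lowest order at which the linear span of the tensors $a_1^{\otimes s},\dots,a_N^{\otimes s}$ determines the columns $a_j$ of a generic $A$. With noise, only orders $s\ge3$ count. The contrast attaining this degree combines known ingredients. The main contribution is the lower bound. A contrast need not be a sum of squares, vanish at the truth, or measure dependence in any sense, and the lower bound says that none of this freedom helps. Preprocessing does help, and we determine exactly how much is gained by whitening, with and without centering.

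Section 2 defines the problem and constructs the contrasts. The theorems are stated in Section 3 and proved in Section 4, using three propositions from Section 5. Supporting lemmas are in the Appendix.

*Notation.* Superscripts index observations and subscripts index sources. The columns of $A$ and $B$ are $a_j$ and $b_j$. Symmetric tensors of order $s$ carry the Euclidean inner product and are identified with forms of degree $s$ in $t\in\mathbb R^m$, so that $a^{\otimes s}$ corresponds to $(a^Tt)^s$. We write $L^1_\beta$ for the space with norm $\int(1+|y|)^\beta|f(y)|\,dy$.

## 2. Contrasts of finite degree.

**2.1. The problem.** Fix $2\le m\le N$. Let $\mathcal A$ be the set of $m\times N$ matrices of rank $m$ whose columns are nonzero and pairwise nonproportional. Write $A\sim B$ if $A$ and $B$ agree up to permutation and scaling of columns.

In the *noise-free model*, $\xi=0$. In the *noisy model*, $\xi$ is a centered Gaussian vector with unknown covariance, independent of $S$. In either model, $\mathcal P(A)$ denotes the set of laws (1.1) in which each source has a non-Gaussian density and finite moments of all orders. The means and variances of the sources are unrestricted.

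A *functional of degree $k$* is a map

$$F(P)=\int K(x^1,\dots,x^k)\,dP(x^1)\cdots dP(x^k),$$

where $K$ is measurable and bounded in absolute value by a polynomial. Lower degrees are included. A *contrast of degree $k$* is a family $\Lambda(B;\cdot)$, $B\in\mathcal A$, of such functionals that depends on $B$ only through its equivalence class. Its sample version is a U-statistic of degree $k$. No continuity or equivariance is assumed. The contrast is *valid at $A$* if

$$\Lambda(A;P)<\Lambda(B;P)\qquad\text{for all }P\in\mathcal P(A)\text{ and all }B\not\sim A. \tag{2.1}$$

**2.2. Further notation.** Put

$$V_s(A)=\operatorname{span}\{(a_j^Tt)^s:1\le j\le N\}.$$

For $s\ge2$, call $A$ *$s$-regular* if the following hold.

R1: $\dim V_s(A)=N$, and $(b^Tt)^s\in V_s(A)$ with $b\in\mathbb R^m$ only if $b$ is a multiple of a column of $A$.

R2: For each $j$, $(a_j^Tt)^{s-1}(b^Tt)\in V_s(A)$ only if $b$ is a multiple of $a_j$.

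Conditions of this type occur in tensor decomposition [16] and, for $s=2$, in the identifiability theory of overcomplete ICA [20]. For $s\ge2$, define

$$\nu_s(m)=\begin{cases}s,& m=2,\\ 4,&(m,s)=(3,2),\\ \binom{m+s-1}{s}-m,&\text{otherwise.}\end{cases} \tag{2.2}$$

**2.3. A contrast of degree $2s$.** Let $\omega=e^{2\pi i/s}$. From $s$ observations form

$$Y=\sum_{l=1}^sX^l,\qquad Z=\sum_{l=1}^s\omega^lX^l,$$

and form $(Y',Z')$ in the same way from $s$ further observations. This use of roots of unity comes from Good's formula for cumulants [10]. On the real symmetric tensors of order $s$, define the operator

$$M=E\Big[\operatorname{Re}\{Z^{\otimes s}(Z'^{\otimes s})^*\}\,e^{-|Y-Y'|^2/2}\Big]. \tag{2.3}$$

Let $\Pi_B$ be the orthogonal projection onto $V_s(B)$, and set

$$\Lambda_s(B;P)=\operatorname{tr}\{(I-\Pi_B)M\}. \tag{2.4}$$

This is a contrast of degree $2s$. Its sample version $\hat\Lambda_s$ is obtained by replacing $M$ with the corresponding U-statistic $\hat M$.

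**2.4. Contrasts for whitened data.** Let $N=m$ and $\xi=0$. In the *whitened model*, the sources have unit variance, and $A$ and $B$ in (2.1) are orthogonal. In the *whitened and centered model*, the sources also have mean zero.

For a real variable $Y$ with unit variance and finite fourth moment, let $\varphi$ be the characteristic function of $Y-EY$, and put

$$J(Y)=\int_0^1|\varphi'(t)+t\varphi(t)|^2\,t^{-4}\,dt,\qquad \Lambda_*(B;P)=-\sum_{j=1}^mJ(b_j^TX). \tag{2.5}$$

The expression $\varphi'+t\varphi$ goes back to Tikhomirov [19] and is used to test normality in [7].

If $EY=0$, then $\varphi'(t)+t\varphi(t)=Eh_t(Y)$, where

$$h_t(y)=(iy+t)e^{ity}-iy-t(1-y^2),\qquad |h_t(y)|\le t^2(|y|+|y|^3).$$

Thus $J$ has the kernel $\operatorname{Re}\int_0^1h_t(y^1)\overline{h_t(y^2)}\,t^{-4}dt$, and $\Lambda_*$ has degree two in the whitened and centered model.

If the mean is unknown, direct expansion of $|\varphi'|^2$ requires four observations. A determinant saves one of them. Let $\Delta_t$ be the determinant with rows $(1,Y^l,e^{itY^l})$, $l=1,2,3$. Then $E|\Delta_t|^2/6$ is the Gram determinant of $1,Y,e^{itY}$. Since $\operatorname{Var}Y=1$, it equals $1-|\varphi(t)|^2-|\varphi'(t)|^2$. With $d=Y^1-Y^2$, we have $|\varphi(t)|^2=E\cos td$ and $Ed^2=2$, so

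$$|\varphi'+t\varphi|^2=E\Big[1-\cos td-td\sin td+t^2\cos td+t^2\Big(\frac{d^2}2-1\Big)-\frac{|\Delta_t|^2}6\Big]. \tag{2.6}$$

The last column of $\Delta_t$ can be replaced by $e^{itY^l}-1-itY^l$. Taylor's theorem then bounds the bracket in (2.6) by $t^4$ times a polynomial of degree at most four in each observation. Hence $\Lambda_*$ has degree three in the whitened model.

## 3. Main results.

**THEOREM 3.1.** *Let $s$ be the smallest integer such that $N\le\nu_s(m)$, subject to $s\ge2$ in the noise-free model and to $s\ge3$ in the noisy model.*

(i) *The contrast $\Lambda_s$, of degree $2s$, is valid at every $s$-regular $A$. These matrices include a dense open subset of $\mathcal A$, and all of $\mathcal A$ when $N=m$ or $m=2$.*

(ii) *No contrast of degree less than $2s$ is valid at every point of a dense open subset of $\mathcal A$.*

For square mixtures, the minimal degree is therefore four without noise and six with noise, in every dimension. For two noise-free sensors it is $2N$. An odd degree never accomplishes more than the even degree below it. Table 1 gives further values.

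TABLE 1. *Largest number of sources for which a contrast of the given degree can be valid at generic $A$. In the noisy model, degree four is unavailable and the other columns are unchanged.*

| Sensors | Degree 4 | Degree 6 | Degree 8 | Degree 10 |
|---|---|---|---|---|
| 2 | 2 | 3 | 4 | 5 |
| 3 | 4 | 7 | 12 | 18 |
| 4 | 6 | 16 | 31 | 52 |
| 5 | 10 | 30 | 65 | 121 |

The minimal degree already gives the parametric rate.

**THEOREM 3.2.** *Let $A$ be $s$-regular, with $s\ge2$ in the noise-free model and $s\ge3$ in the noisy model. Suppose that the sources are nonconstant and non-Gaussian, with $E|S_j|^{2s}<\infty$. They need not have densities, and one of them may be Gaussian if $s=2$. Then, with probability tending to one, $\hat\Lambda_s$ has a global minimizer $\hat A$ on $\mathcal A$ that is unique up to $\sim$. After its columns are suitably ordered and scaled, $\sqrt n(\hat A-A)$ converges to a centered normal law.*

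In the classical model with finite fourth moments, this gives a $\sqrt n$-consistent estimate of the unmixing directions from which to start the iteration of [3].

**THEOREM 3.3.** *Let $N=m$ and $\xi=0$. The smallest degree of a contrast that is valid at every orthogonal $A$ is three in the whitened model, and two in the whitened and centered model. Both values are attained by $\Lambda_*$.*

## 4. Proofs of Theorems 3.1–3.3.

PROOF OF THEOREM 3.1. (i) By Proposition 5.1, $M$ is positive semidefinite with range $V_s(A)$. Thus $\Lambda_s(B;P)\ge0$, with equality exactly when $V_s(A)\subset V_s(B)$. Since $\dim V_s(B)\le N$, condition R1 turns this inclusion into an equality and then gives $B\sim A$. The assertions about regular matrices are Lemma A.3.

(ii) Suppose that $\Lambda$ has degree at most $2s-1$ and is valid on a dense open set $O$. Put $r=s-1$. In the noisy model with $s=3$, choose any $A\not\sim A'$ in $O$. In all other cases, either $r=1$ or $N>\nu_r(m)$, and we choose $A,A'\in O$ by Lemma A.4. The functional

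$$F(P)=\Lambda(A';P)-\Lambda(A;P) \tag{4.1}$$

has degree at most $2r+1$. It is strictly positive on $\mathcal P(A)$ and strictly negative on $\mathcal P(A')$. This contradicts Proposition 5.2. □

PROOF OF THEOREM 3.2. Let $\lambda$ be the smallest positive eigenvalue of $M$. Proposition 5.1 and $\operatorname{rank}\Pi_B\le\operatorname{rank}\Pi_A$ give

$$\Lambda_s(B;P)\ge\lambda\operatorname{tr}\{(I-\Pi_B)\Pi_A\}\ge\frac\lambda2\|\Pi_B-\Pi_A\|_F^2. \tag{4.2}$$

Normalize all columns to unit length, and consider a sequence of matrices $B$ along which $\Lambda_s(B;P)\to0$. Pass to a subsequence on which the columns converge. By (4.2) and R1, each limit is a column of $A$, after a change of sign. Suppose that two columns $b,b'$ have the same limit $a_j$. Then a subsequence of

$$\frac{(b^Tt)^s-(b'^Tt)^s}{|b-b'|}$$

converges to $s(a_j^Tt)^{s-1}(v^Tt)$ for a unit vector $v\perp a_j$. This limit lies in $V_s(A)$, contrary to R2. Hence $\Lambda_s$ is bounded away from zero outside each neighborhood of the class of $A$.

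Near $A$, use coordinates $b_j=a_j+v_j$ with $v_j\perp a_j$. The projection $\Pi_B$ is smooth in these coordinates. For small $v$, condition R2 gives

$$|(\Pi_B-\Pi_A)b_j^{\otimes s}|=|(I-\Pi_A)b_j^{\otimes s}|\ge c|v_j|.$$

By (4.2), the Hessian of $\Lambda_s$ at $A$ is positive definite.

The difference $\hat\Lambda_s-\Lambda_s$ is $O(\|\hat M-M\|_F)$ uniformly on $\mathcal A$, and so are its first two derivatives near $A$. Therefore, when $\hat M$ is close to $M$, the global minimizer exists and is unique up to $\sim$. By the implicit function theorem it is a smooth function of $\hat M$. The kernel in (2.3) is bounded in norm by $|Z|^s|Z'|^s$, which is square integrable. The central limit theorem for U-statistics [13] and the delta method finish the proof. □

PROOF OF THEOREM 3.3. The lower bounds follow by applying Proposition 5.3 to (4.1). By Section 2.4, it remains to show that $\Lambda_*$ is valid.

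Let $\varphi_j$ be the characteristic function of $S_j-ES_j$, and put $g_j(t)=\{\varphi_j'(t)+t\varphi_j(t)\}/t$, with $g_j(0)=0$. For $Y=\sum_jc_jS_j$ with $\sum_j c_j^2=1$, the corresponding function is

$$g(t)=\sum_jc_j^2\,g_j(c_jt)\prod_{l\ne j}\varphi_l(c_lt).$$

Jensen's inequality gives $|g(t)|^2\le\sum_jc_j^2|g_j(c_jt)|^2$. Integrating against $t^{-2}dt$ on $(0,1)$ and changing variables, we obtain

$$J(Y)\le\sum_j|c_j|^3J(S_j).$$

Apply this to the rows of the orthogonal matrix $C=B^TA$:

$$\Lambda_*(B;P)-\Lambda_*(A;P)\ge\sum_j\Big(1-\sum_l|C_{lj}|^3\Big)J(S_j).$$

Each $J(S_j)$ is positive, since otherwise $\varphi_j(t)=e^{-t^2/2}$ near zero and $S_j$ is Gaussian. The right-hand side is therefore positive unless $C$ is a signed permutation matrix. □

## 5. Propositions 5.1–5.3.

**PROPOSITION 5.1.** *Let $s\ge2$ in the noise-free model and $s\ge3$ in the noisy model. Suppose that the sources are nonconstant and non-Gaussian, with $E|S_j|^s<\infty$. If $s=2$, one source may be Gaussian. Then $M$ is positive semidefinite with range $V_s(A)$.*

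PROOF. Put $R(t)=E[Z^{\otimes s}e^{it^TY}]$. For a real symmetric tensor $f$,

$$\langle f,Mf\rangle=\int|\langle f,R(t)\rangle|^2\,\mathcal N(0,I)(dt). \tag{5.1}$$

Write $Z=Z_0+\sum_ja_jZ_j$, where $Z_0=\sum_l\omega^l\xi^l$ and $Z_j=\sum_l\omega^lS_j^l$. Cyclically permuting the $s$ copies of one source, or of the noise, preserves the joint law and leaves $Y$ unchanged. It multiplies the corresponding $Z_j$ by $\omega$. Hence the mixed terms in the expansion of $Z^{\otimes s}$ contribute nothing to $R(t)$.

The pure noise term also vanishes. The Gaussian vector $Z_0$ is independent of $Y$ because $\sum_l\omega^l=0$. Moreover, $EZ_0Z_0^T=0$ because $\sum_l\omega^{2l}=0$ for $s\ge3$, and so $EZ_0^{\otimes s}=0$. Thus

$$R(t)=\sum_j\rho_j(t)\,a_j^{\otimes s},\qquad \rho_j(t)=E[Z_j^se^{it^TY}],$$

and $M$ vanishes on $V_s(A)^\perp$.

Let $\varphi$ and $\varphi_j$ be the characteristic functions of $X$ and $S_j$, and let $\ell_j=\log\varphi_j$ near zero. As an identity of Taylor polynomials in $\theta$, modulo $\theta^{s+1}$,

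$$\prod_{l=1}^s\varphi_j(\tau+\omega^l\theta)=\varphi_j(\tau)^s\{1+s\,\ell_j^{(s)}(\tau)\theta^s/s!\}.$$

Comparing coefficients of $\theta^s$ shows that $\rho_j(t)=s\,i^{-s}\varphi(t)^s\ell_j^{(s)}(a_j^Tt)$ near zero. If $Mf=0$, then (5.1) gives

$$\sum_j\langle f,a_j^{\otimes s}\rangle\,\ell_j^{(s)}(a_j^Tt)=0\qquad\text{near }t=0. \tag{5.2}$$

We finish with the usual Darmois–Skitovich argument. Fix $j$ with $\langle f,a_j^{\otimes s}\rangle\ne0$. For each $l\ne j$, take a finite difference of (5.2) in a direction orthogonal to $a_l$ but not to $a_j$. All small differences of order $N-1$ of the continuous function $\ell_j^{(s)}$ then vanish, so $\ell_j$ is a polynomial near zero. By Marcinkiewicz's theorem ([15], Lemma 1.4.2), a law with this property is Gaussian.

Hence $\langle f,a_j^{\otimes s}\rangle=0$ for every non-Gaussian source. If $s=2$ and one source is Gaussian, then its $\ell_j''$ is a nonzero constant, and (5.2) forces its coefficient to vanish too. Thus $f\perp V_s(A)$. □

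The next proposition is the main lower bound. When $V_r(A)=V_r(A')$, the two models formally share a family of distributions whose cumulants vanish above order $r$. Apart from the Gaussian ones, these are not probability laws. We therefore work with power series, which Lemma A.2 realizes by probability laws to any finite order.

**PROPOSITION 5.2.** *Let $r\ge1$ and $A,A'\in\mathcal A$. In the noise-free model, assume that $V_r(A)=V_r(A')$ and that $ADA^T=A'D'A'^T$ for some positive diagonal matrices $D,D'$. In the noisy model, assume that $r=2$ or $V_r(A)=V_r(A')$.*

*Let $F$ have degree $k\le2r+1$, with $F\ge0$ on $\mathcal P(A)$ and $F\le0$ on $\mathcal P(A')$. In the noise-free model, $F$ vanishes on $\mathcal P(A)$. In the noisy model, there is a noise covariance $\Sigma_0$ such that $F$ vanishes on all laws in $\mathcal P(A)$ with that noise covariance.*

PROOF. *Step 1: expansion at a common Gaussian law.* In the noise-free model, put $\Sigma=ADA^T$. In the noisy model, put $D=D'=I$ and take $\Sigma$ so large that $\Sigma_0=\Sigma-AA^T$ and $\Sigma-A'A'^T$ are positive definite. Let $\gamma$ be the density of $\mathcal N(0,\Sigma)$. For a polynomial $U$ on $\mathbb R^m$, the signed density $P_U=U(-\partial)\gamma$ has Laplace transform $U(t)e^{t^T\Sigma t/2}$.

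All power series below are real and have constant term one. For a formal series $U$ with homogeneous parts $U^{(d)}$, define

$$F_d(U)=\sum_{d_1+\cdots+d_k=d}\int K\,dP_{U^{(d_1)}}\cdots dP_{U^{(d_k)}}.$$

This is a polynomial of degree at most $k$ in the coefficients of $U$ up to order $d$. When $U$ is a polynomial, we have the finite expansion

$$F(P_{U(\eta\,\cdot)})=\sum_d\eta^dF_d(U). \tag{5.3}$$

Let $\Gamma(A)$ be the multiplicative group of series $\prod_ju_j(a_j^Tt)$, where the $u_j$ are arbitrary univariate series. In the noisy model, also include all factors $e^{q}$ with $q$ a quadratic form. Lemma A.2 gives the following sign rule: the first nonzero term of the sequence $F_0(U),F_1(U),\dots$, if there is one, is positive for $U\in\Gamma(A)$ and negative for $U\in\Gamma(A')$.

Let $\Gamma_0$ be generated by the series $\exp\{c(a_j^Tt)^l\}$, for $c\in\mathbb R$, $j\le N$ and $1\le l\le r$. In the noisy model, again include the factors $e^q$. Differentiation shows that $V_r(A)=V_r(A')$ implies $V_l(A)=V_l(A')$ for all $l\le r$. Also, $V_1(A')$ contains all linear forms. Under either set of assumptions, therefore, $\Gamma_0\subset\Gamma(A)\cap\Gamma(A')$. By the sign rule, every $F_d$ vanishes on $\Gamma_0$.

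*Step 2: freeing one source at a time.* For $j=1,\dots,N$, put

$$\Gamma_j=\{U(t)\,u(a_j^Tt):U\in\Gamma_{j-1},\ u\text{ a univariate series}\},$$

so that $\Gamma_N=\Gamma(A)$. We prove by induction that every $F_d$ vanishes on $\Gamma_j$.

Suppose that this holds for $j-1$ but not for $j$. Take the smallest $d$ for which $F_d$ is not identically zero on $\Gamma_j$. By the sign rule, $F_d\ge0$ on $\Gamma_j$. For $U\in\Gamma_{j-1}$, expand

$$F_d\big(U(t)\,u(\varepsilon a_j^Tt)\big)=\sum_{e=0}^d\varepsilon^eH_e(U;u). \tag{5.4}$$

As a polynomial in the coefficients of $u$, $H_e(U;u)$ has degree at most $k$ and weight $e$ in the sense of Section A.1. Moreover, $H_0(U;u)=F_d(U)=0$. Let $e\ge1$ be the smallest index such that $H_e(U;u)\ne0$ for some $U\in\Gamma_{j-1}$ and some $u$. Letting $\varepsilon\downarrow0$ in (5.4) shows that $H_e(U;u)\ge0$ for all such arguments.

Fix $c\in\mathbb R$ and $1\le l\le r$. Put $\tilde u(\tau)=e^{c\tau^l}u(\tau)$ and $U_\varepsilon(t)=U(t)\exp\{c\varepsilon^l(a_j^Tt)^l\}$. Then $U_\varepsilon\in\Gamma_{j-1}$ and

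$$U(t)\,\tilde u(\varepsilon a_j^Tt)=U_\varepsilon(t)\,u(\varepsilon a_j^Tt).$$

Apply (5.4) to both sides. On each side, the terms with index below $e$ vanish. Dividing by $\varepsilon^e$ and letting $\varepsilon\to0$ gives $H_e(U;\tilde u)=H_e(U;u)$. Lemma A.1 now implies that $H_e(U;\cdot)=0$ for every $U\in\Gamma_{j-1}$, a contradiction.

*Step 3: return to densities.* By Step 2 and (5.3), $F(P_U)=0$ whenever $U=\prod_ju_j(a_j^Tt)$ with polynomial $u_j$. Let $\gamma_j$ be the density of $\mathcal N(0,D_{jj})$. Comparing Laplace transforms shows that this $P_U$ is the signed law (1.1) with source densities $u_j(-\partial)\gamma_j$ and, in the noisy model, noise covariance $\Sigma_0$. These source densities range over all polynomial multiples of $\gamma_j$ with integral one.

Polynomial multiples of $\gamma_j$ are dense in $L^1_\beta$, because a polynomially bounded function orthogonal to all of them is zero almost everywhere. For $\beta$ large enough, $F$ is continuous in the source densities in this norm. The conclusion follows. □

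The same argument applies to measures of nonnormality. Suppose that a functional of degree at most five is nonnegative on univariate densities with finite moments and vanishes at every normal law. Take $m=N=1$ and $r=2$. Expanding $F(\mathcal N(c_1\eta,1+2c_2\eta^2))=0$ in $\eta$ shows that all $F_d$ vanish on $\Gamma_0$. Steps 2 and 3 then give $F=0$. Degree six is possible, by (2.3) with $m=1$ and $s=3$.

**PROPOSITION 5.3.** *Let $A$ and $A'$ be orthogonal. Let $F$ have degree two in the whitened model, or degree one in the whitened and centered model. If $F\ge0$ on the laws with mixing matrix $A$ and $F\le0$ on those with mixing matrix $A'$, then $F$ vanishes on the former.*

PROOF. Let $\mathcal D$ consist of the bounded, compactly supported functions $\delta$ with $\int y^l\delta(y)\,dy=0$ for $l=0,1,2$. Let $\gamma_\mu$ be the density of $\mathcal N(\mu,1)$. For $\delta\in\mathcal D$ and small $|\varepsilon|$, the function $\gamma_\mu+\varepsilon\delta$ is a density with mean $\mu$ and variance one. By continuity, the two inequalities for $F$ extend to laws in which some sources are Gaussian.

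Consider the whitened model. If all sources are Gaussian, then $X$ is normal with covariance $I$, and its law arises from both $A$ and $A'$. Hence $F=0$ there.

Suppose inductively that $F=0$ whenever sources $j,\dots,m$ are Gaussian. Fix all sources other than the $j$th, keeping those after it Gaussian. Then $F=T(p,p)$, where $p$ is the $j$th density and $T$ is a continuous symmetric bilinear form on $L^1_\beta$ for some $\beta\ge2$. For $\delta\in\mathcal D$ and small $|\varepsilon|$,

$$0\le T(\gamma_\mu+\varepsilon\delta,\gamma_\mu+\varepsilon\delta)=2\varepsilon T(\gamma_\mu,\delta)+\varepsilon^2T(\delta,\delta).$$

Thus $T(\gamma_\mu,\delta)=0$ for every $\mu$. By completeness of the normal location family, the $\gamma_\mu$ span a dense subspace of $L^1_\beta$, so $T(\cdot,\delta)=0$. By approximation, this holds for every $\delta\in L^1_\beta$ whose moments of orders $0,1,2$ vanish. An admissible density $p$ with mean $\mu$ equals $\gamma_\mu+\delta$ for such a $\delta$. Therefore $T(p,p)=0$, which completes the induction.

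In the whitened and centered model, use the same induction with $\mu=0$. Now $F=T(p)$ is linear in $p$, and $0\le T(\gamma_0+\varepsilon\delta)=\varepsilon T(\delta)$ gives $T(\delta)=0$ directly. □

## 6. Conclusion.

The minimal degree of a contrast that is valid for all sources is governed by the geometry of the mixing directions. In the classical model, the familiar criteria of degree four are optimal on raw data. Noise and additional sources force higher degrees, even though the mixing directions remain identifiable.

The lower bounds do not cover criteria that are also optimized over nuisance parameters, such as profile likelihoods. We have also not determined the minimal degree when the means are known but the covariance is not, or the effect of preprocessing in the noisy and overcomplete models.

## APPENDIX

**A.1. Nonnegative polynomials in cumulants.** Let $H(u)$ be a real polynomial in finitely many coefficients of $u(\tau)=1+u_1\tau+u_2\tau^2+\cdots$. Its *degree* is its ordinary degree in these coefficients. It has *weight* $e$ if $H(u(\varepsilon\,\cdot))=\varepsilon^eH(u)$, that is, if the indices in each monomial sum to $e$.

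**LEMMA A.1.** *Suppose that $H\ge0$ has weight $e\ge1$ and degree at most $2r+1$, and that*

$$H(e^{c\tau^l}u)=H(u)\qquad\text{for all }c\in\mathbb R,\ 1\le l\le r. \tag{A.1}$$

*Then $H=0$.*

PROOF. Take a nonzero $H$ with these properties and the smallest possible weight $e\ge1$. Let $k\ge1$ be its degree, and let $H^{\rm top}$ be its homogeneous part of degree $k$. For $v=1+v_1\tau+\cdots$, define

$$\tilde H(v)=\lim_{\lambda\to+\infty}\lambda^{-k}H(1+\lambda\tau v)=H^{\rm top}(1,v_1,v_2,\dots).$$

This polynomial is nonnegative and has degree at most $k$. It is nonzero, being the dehomogenization of a nonzero form. Each of the $k$ indices in a monomial of $H^{\rm top}$ drops by one, so $\tilde H$ has weight $e-k$. It also satisfies (A.1), as we see by dividing the identity

$$H(1+\lambda\tau v)=H\big(e^{c\tau^l}+\lambda\tau e^{c\tau^l}v\big)$$

by $\lambda^k$ and passing to the limit. Minimality of $e$ forces $e-k=0$. Thus $e\le2r+1$.

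Now write $\log u=\sum_l\kappa_l\tau^l$. The passage from $(u_l)$ to $(\kappa_l)$ is an invertible polynomial change of variables that preserves weight. By (A.1), $H$ does not involve $\kappa_1,\dots,\kappa_r$. A product of two of the remaining variables has weight at least $2r+2$. Hence $H$ is a nonzero multiple of $\kappa_e$, which takes both signs. This is a contradiction. □

**A.2. Realizing formal series.** We use the notation of Proposition 5.2.

**LEMMA A.2.** *For each $U\in\Gamma(A)$ and each integer $d_0\ge0$, there are laws $P^\eta\in\mathcal P(A)$ such that*

$$F(P^\eta)=\sum_{d\le d_0}\eta^dF_d(U)+O(\eta^{d_0+1})\qquad\text{as }\eta\downarrow0.$$

*The same holds with $A'$ in place of $A$.*

PROOF. Write $U=e^q\prod_ju_j(a_j^Tt)$, where $q(t)=t^TQt/2$, with $q=0$ in the noise-free model. Let $\bar u_j$ be the truncation of $u_j$ at order $d_0$. The signed density

$$\bar u_j(-\eta\partial)\gamma_j(y)=\gamma_j(y)\Big\{1+\sum_{l=1}^{d_0}\eta^lh_{jl}(y)\Big\}$$

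has integral one, and each $h_{jl}$ is a polynomial of degree at most $l$. On $|y|\le\eta^{-1/2}$ the sum is $O(\eta^{1/2})$, so the signed density is positive there for small $\eta$. Restrict it to this interval and normalize. The result is a non-Gaussian probability density. Because of the Gaussian tails, the change in every $L^1_\beta$ norm is smaller than any power of $\eta$.

Use these densities for the sources. In the noisy model, use the noise law $\mathcal N(0,\Sigma_0+\eta^2Q)$. Its density is smooth in $\eta$ as an element of $L^1_\beta$. By the heat equation, its Taylor series is $e^{q(-\eta\partial)}$ applied to the density of $\mathcal N(0,\Sigma_0)$.

Let $\bar U$ be the product of the $\bar u_j(a_j^Tt)$ and the truncation of $e^q$ at order $d_0$. Comparing Laplace transforms shows that the corresponding signed source and noise densities produce $P_{\bar U(\eta\,\cdot)}$ under (1.1). Hence the law $P^\eta$ just constructed differs from $P_{\bar U(\eta\,\cdot)}$ by $O(\eta^{d_0+1})$ in $L^1_\beta$. Since $\bar U$ and $U$ agree up to order $d_0$, the assertion follows from (5.3). For $A'$, use $D'$ and, in the noisy model, the noise covariance $\Sigma-A'A'^T$. The density $\gamma$, and hence each $F_d$, is unchanged. □

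**A.3. Spans of powers.** We use the generalized trisecant lemma ([4], Proposition 2.6). It states that if an irreducible complex variety of dimension $d$ spans $\mathbb P^{h}$, and $d+N-1<h$, then the span of $N$ general points of the variety meets it only in those points.

**LEMMA A.3.** *If $s\ge2$ and $N\le\nu_s(m)$, then the $s$-regular matrices contain a dense open subset of $\mathcal A$. If, in addition, $N=m$ or $m=2$, then every $A\in\mathcal A$ is $s$-regular.*

PROOF. If $N=m$, change coordinates so that $A=I$. Then $V_s(A)$ consists of the forms without mixed monomials, and R1 and R2 follow. If $m=2$, then $N+1\le s+1$, and the two conditions follow from the ordinary and confluent Vandermonde determinants.

Let $(m,s,N)=(3,2,4)$, and suppose that every three columns are independent. In suitable coordinates they are multiples of $e_1,e_2,e_3,(1,1,1)^T$. Then $V_2(A)$ consists of the quadratic forms whose three mixed coefficients are equal. The equations $b_1b_2=b_1b_3=b_2b_3$ in the coordinates of $b$ give R1. Condition R2 is immediate at $e_1$, and any column can be given that role.

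In the remaining cases $N+m\le\binom{m+s-1}s$. Apply the trisecant lemma to the variety of $s$th powers of linear forms, which has dimension $m-1$. It gives the second part of R1 outside a proper algebraic set of matrices.

Next fix $j$. The forms $(a_j^Tt)^{s-1}(b^Tt)$ make up a space of dimension $m$. Since $s$th powers span all forms of degree $s$, the other $N-1$ columns can be chosen successively so that their powers are independent modulo this space. This independence is the nonvanishing of some minor, so it holds outside a proper algebraic set. It implies R2 at $j$ and $\dim V_s(A)=N$. Finally, the real points of a proper algebraic set form a closed nowhere dense set. □

**LEMMA A.4.** *Let $r=1$, or let $r\ge2$ and $N>\nu_r(m)$. Then every dense open $O\subset\mathcal A$ contains matrices $A\not\sim A'$ such that $V_r(A)=V_r(A')$ and $ADA^T=A'D'A'^T$ for some positive diagonal $D,D'$.*

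PROOF. It suffices to construct a homeomorphism $A\mapsto A'$ between nonempty open sets of matrices such that each pair in $\mathcal A$ has the stated properties. The set $O$ and its preimage then intersect. For $r=1$, replace $a_1,a_2$ by $(a_1\pm a_2)/\sqrt2$, which preserves $AA^T$.

Let $r\ge2$, and put $h=\nu_r(m)+1\le N$. Represent directions by points with first coordinate one; the scales of the columns are carried along unchanged. We construct a local homeomorphism

$$(a_1,\dots,a_h)\mapsto(a_1,\dots,a_{h-1},b),$$

with $b$ different from $a_1,\dots,a_h$, such that

$$(b^Tt)^r=\sum_{j\le h}c_j(a_j^Tt)^r,\qquad c_h>0. \tag{A.2}$$

The remaining $N-h$ columns are common to $A$ and $A'$. Then $A\not\sim A'$ and $V_r(A)=V_r(A')$. Differentiating (A.2) $r-2$ times in $t_1$ gives $bb^T=\sum_{j\le h}c_ja_ja_j^T$. Adding a large multiple of $\sum_{j\ne h}a_ja_j^T$ to both sides produces $D$ and $D'$.

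Two observations will be used. First, by duality, $(b^Tt)^r$ lies in the span of the $(a_j^Tt)^r$ exactly when every form of degree $r$ that vanishes at those $a_j$ also vanishes at $b$. Second, the coefficients in such a relation sum to one, as the coefficient of $t_1^r$ shows. Thus $c_h>0$ can be arranged by renumbering. If the $h$ powers are independent, this inequality persists under small perturbations.

*The case $m=2$.* Here $h=r+1$, and the powers of any $h$ distinct points form a basis of all forms of degree $r$. Choose a further point $b$, renumber so that $c_h>0$, and keep $b-a_h$ constant as the points vary.

*The case $(m,r)=(3,2)$.* Here $h=5$. Take six distinct points $a_1,\dots,a_5,b$ on the parabola $x_3=x_2^2$, numbered so that $c_5>0$. Any five of them impose independent conditions on conics and determine this parabola. As $a_1,\dots,a_5$ vary, move $b$ on the conic through them, keeping the difference between the second coordinates of $b$ and $a_5$ constant. Exchanging the roles of $b$ and $a_5$ gives a continuous inverse.

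*The other cases.* Here $h=\binom{m+r-1}r-(m-1)$ and $(m-1)(r-1)>r$. Consider the grid $\{1\}\times\{1,\dots,r\}^{m-1}$. Forms of degree $r$ correspond to polynomials of degree at most $r$ in $x_2,\dots,x_m$. Those vanishing on the grid are spanned by

$$g_j=\prod_{l=1}^r(x_j-l),\qquad j=2,\dots,m.$$

Indeed, subtracting a combination of the $g_j$ leaves a polynomial of degree less than $r$ in each variable, which is zero if it vanishes on the grid.

The powers of the grid points therefore span a space of dimension $h$. Also, $h$ counts the monomials of total degree at most $r$ with all exponents less than $r$. Since $(m-1)(r-1)>r$, we have $h<r^{m-1}$. Choose grid points $a_1,\dots,a_h$ whose powers form a basis of that space, and one further grid point $b$. Renumber so that (A.2) holds.

As $a_1,\dots,a_h$ vary slightly, the forms of degree $r$ vanishing at them make up a smoothly varying space of dimension $m-1$. The Jacobian of $(g_2,\dots,g_m)$ is nonsingular at every grid point. By the implicit function theorem, $b$ continues uniquely as a nearby common zero of these forms, so (A.2) persists. Exchanging the roles of $a_h$ and $b$ again gives a continuous inverse. □
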